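\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand\RR{\mathbb{R}}
\newcommand\II{\mathrm{II}}
\newcommand\cM{\mathcal{M}}
\newcommand\cE{\mathcal{E}}
\newcommand\cF{\mathcal{F}}
\newcommand\cG{\mathcal{G}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Geodesic Distance Estimation with the Optimal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Geodesic distances on an unknown manifold have to be estimated from finitely many points. If the points form a $\delta$-net, shortest paths with Euclidean or spherical edge weights are guaranteed a relative error of order $\delta^{2/3}$. Later methods reach the optimal order, with unspecified constants. We determine the smallest achievable error up to a factor $1+o(1)$. For closed manifolds of dimension at least two with reach at least $\tau$, whose second fundamental form has its $(k-2)$th covariant derivative bounded by $L$, this error is $a_kL\delta^k/\tau$, where $\sum_k a_kz^k=\sec z+\tan z$. Neither the constant nor the speed of convergence to it depends on the intrinsic or the ambient dimension. A shortest path estimator attains the bound. We also find the exact constant under bounded measurement error, for curves, and for independent random samples.

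\section{Introduction}

When data lie on a $d$-dimensional manifold $M\subset\RR^D$, the natural distance between two points is the length $d_M$ of the shortest path joining them in $M$. This article asks how accurately $d_M$ can be recovered when every point of $M$ is within distance $\delta$ of a data point.

The classical estimator is the shortest path in a neighborhood graph \citep{isomap,bernstein}. \citet{lidunson} replaced its straight edges by arcs on locally fitted spheres. Their global result, Theorem 5, bounds the relative error by a quantity of order $\delta/r+r^2$, where $r$ is the neighborhood radius. The best choice of $r$ gives $\delta^{2/3}$.

Better orders are obtained by first reconstructing the manifold. \citet{acc} proved a bound $C\delta^2$ for $C^2$ manifolds and showed that the exponent is optimal. \citet{sober} obtained higher orders by moving least squares. For $n$ random points on a $C^k$ manifold, \citet{abl} placed the minimax relative error between $cn^{-k/d}$ and $C(\log n/n)^{k/d}$. So the exponents cannot be improved. These results do not identify the constants or their true dependence on the dimension, and for random points they leave a logarithmic gap.

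We settle these questions for manifolds without boundary. Theorem \ref{thm:main} gives the minimax relative error from a $\delta$-net, with its constant, for every smoothness $k\ge2$, all dimensions $D>d\ge2$, and any small level of bounded measurement error. For example, if the data are exact and only the reach $\tau$ is known, the answer is $\{1+o(1)\}\delta^2/(2\tau^2)$ in every dimension $d\ge 2$. For curves it is six times smaller (Theorem \ref{thm:curve}). Theorem \ref{thm:random} shows that the logarithm is necessary for random points and identifies the constant there too.

Several ingredients come from earlier work. Local polynomial patches were used by \citet{al}, shortest paths in a thickened estimate of $M$ by \citet{abl}, and comparison of interpolating manifolds by \citet{acc}. For $k=2$ and exact data, the asymptotic upper bound can also be obtained by combining the thickening argument with the local convex hulls of \citet[Lemma 3.2 and Proposition 3.4]{divol} and rescaling. The numbers $a_k$ are rescaled Favard constants, which are classical in the recovery of functions \citep{korneichuk}; for multivariate functions see \citet{bbs} and related work of B.~Ling and Y.~Liu. We claim no novelty for the sharp inequality for functions vanishing on a net of $\RR^d$. Our local version of it restricts a function to a line through a maximum, as in the proof of Beurling's sampling theorem by \citet{ou}. Expressing a minimax constant through an extremal problem follows \citet{donoho}.

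\section{Methodology}

Fix an integer $k\ge2$ and positive numbers $\tau,L_3,\dots,L_k$. Put $L_2=1/\tau$ and $L=L_k$. Let $\cM$ be the class of compact connected $d$-dimensional $C^{k-1,1}$ submanifolds of $\RR^D$, without boundary, that have reach at least $\tau$ and satisfy
$$\|\nabla^{j-2}\II\|\le L_j\qquad(3\le j\le k).$$
Here $\II$ is the second fundamental form, and the reach is the largest radius within which nearest points on $M$ are unique. Tensor norms are operator norms, and bounds on derivatives of top order hold almost everywhere. For $k=2$ only the reach is constrained. Every smooth closed connected submanifold belongs to such a class for every $k$.

We call $X=\{x_1,\dots,x_n\}$ a \emph{$(\delta,\sigma)$-sample} of $M$ if there are $p_i\in M$ with $|x_i-p_i|\le\sigma$ that form a $\delta$-net of $(M,d_M)$. An estimator $\hat d(x,y)$ may use $X$, the two query points $x,y\in M$, and the model parameters. Its error is
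$$\err(\hat d,M)=\sup_{x\ne y\in M}\left|\frac{\hat d(x,y)}{d_M(x,y)}-1\right|.$$
We write $\partial^jF$ for the $j$th differential, $P_T$ for the orthogonal projection onto $T$, and $B_r$ for a closed ball about the origin. Finally, $M^t=\{z:\dist(z,M)\le t\}$.

\subsection{Local Estimation}

The scale of the local fits is set by the Euler splines
$$\phi_0(s)=\operatorname{sign}\cos(\pi s/2),\qquad \phi_{j+1}(s)=\int_0^{1-s}\phi_j(t)\,dt,\qquad a_j=\phi_j(0).$$
Thus $a_2,a_3,a_4,a_5=\frac12,\frac13,\frac5{24},\frac2{15}$, and in general the $a_j$ are the Taylor coefficients of $\sec+\tan$. Write $\phi=\phi_k$. This function is even, decreases strictly on $[0,2]$, and satisfies
$$\phi(s+2)=-\phi(s),\qquad\phi(1)=0,\qquad|\phi^{(k)}|=1,\qquad\int_0^1\phi=a_{k+1}.$$
The \emph{effective resolution} is the unique $\lambda\ge\delta$ such that
\begin{equation}\label{eq:lambda}
L\lambda^k\phi(\delta/\lambda)=\sigma .
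\end{equation}
We have $\lambda=\delta$ when $\sigma=0$, and $\lambda\to0$ exactly when $\delta+\sigma\to0$.

The local step keeps every point through which a plausible piece of manifold passes. Fix a tolerance $\epsilon>0$. Lemma \ref{lem:sharp} in the Appendix provides $R\ge\max(24,4k^2)$ and $\eta\in(0,1)$ depending only on $k$ and $\epsilon$. Lemma \ref{lem:chart} provides $\Lambda$ depending only on $k,\tau,L_3,\dots,L_k$.

\begin{definition}\label{def:adm}
A point $z\in\RR^D$ is admissible if $\dist(z,X)\le2\lambda$ and there are a $d$-dimensional subspace $T$ and a $C^{k-1,1}$ map $G:T\cap B_{2R\lambda}\to T^\perp$ such that
\begin{enumerate}
\item $G(0)=0$, $\partial G(0)=0$, and $\|\partial^jG\|\le\Lambda+1$ for $1\le j\le k$;
\item the graph of $G$ satisfies $\|\nabla^{k-2}\II\|\le(1+\eta)L$;
\item $|P_{T^\perp}(x_i-z)-G\{P_T(x_i-z)\}|\le\sigma+\eta L\lambda^k$ whenever $|x_i-z|\le2R\lambda$.
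\end{enumerate}
The set of admissible points is denoted by $U$.
\end{definition}

\subsection{Global Estimation}

Put $\zeta=\lambda^{k+1}$ and take a cubic lattice in $\RR^D$ with covering radius $\zeta^2$. The vertices of the graph $\cG$ are $x$, $y$ and the admissible lattice points. Two vertices at distance at most $2\zeta$ are joined by an edge of their Euclidean length. With $d_\cG$ the shortest path distance, we set
\begin{equation}\label{eq:est}
\hat d(x,y)=\left\{1+(a_k+\epsilon)\frac{L\lambda^k}{\tau}\right\}d_\cG(x,y).
\end{equation}
Paths in $U$ can cut corners, so to leading order $d_\cG$ can only be too small. The factor in \eqref{eq:est} centers this one-sided error.

\subsection{Algorithms}

The search over maps $G$ can be reduced to a problem of fixed size.

\begin{proposition}\label{prop:poly}
Fix $\epsilon$, $d$, $D$ and the parameters of $\cM$. There is an integer $m$ such that Theorem \ref{thm:local} and Theorem \ref{thm:main}(i) below still hold, for small $\lambda$, if $G$ is restricted to polynomials of degree at most $m$. The estimator \eqref{eq:est} can then be computed with a number of real arithmetic operations and square roots that is polynomial in $n$.
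\end{proposition}

\section{Error Analysis}

We first locate the admissible set and then pass to distances. All proofs are in the Appendix.

\subsection{Local Error}

\begin{theorem}\label{thm:local}
There is $\lambda_0>0$, depending only on $\epsilon,k,\tau,L_3,\dots,L_k$, such that for $\lambda\le\lambda_0$ and every $(\delta,\sigma)$-sample of any $M\in\cM$,
$$M^\zeta\subset U\subset M^{t},\qquad t=2(a_k+\epsilon)L\lambda^k.$$
\end{theorem}

No separation or general position is required of the data.

\subsection{Global Error}

Define the minimax error
$$\cE(\delta,\sigma)=\inf_{\hat d}\ \sup\{\err(\hat d,M): M\in\cM,\ X\text{ a $(\delta,\sigma)$-sample of }M\}.$$
The following is our main result.

\begin{theorem}\label{thm:main}
For every $\epsilon>0$ there is $\lambda_0>0$, depending only on $\epsilon,k,\tau,L_3,\dots,L_k$, such that the following hold whenever $\lambda\le\lambda_0$ and $D>d\ge2$.
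\begin{enumerate}
\item[(i)] For every $(\delta,\sigma)$-sample of any $M\in\cM$ and all $x,y\in M$, the estimator \eqref{eq:est} satisfies
$$(1-e)\,d_M(x,y)\le\hat d(x,y)\le(1+e)\,d_M(x,y),\qquad e=(a_k+2\epsilon)L\lambda^k/\tau.$$
\item[(ii)] Every estimator has worst case error at least $(a_k-\epsilon)L\lambda^k/\tau$.
\end{enumerate}
Hence, uniformly in $d$ and $D$,
$$\cE(\delta,\sigma)=\{a_k+o(1)\}\frac{L\lambda^k}{\tau}\qquad(\delta+\sigma\to0).$$
\end{theorem}

For $k=2$ we have $\phi(s)=(1-s^2)/2$ on $[0,1]$, and the theorem reads
$$\cE(\delta,\sigma)\sim\frac{\delta^2}{2\tau^2}+\frac\sigma\tau .$$
For exact data and $k=3,4$ it gives $L\delta^3/(3\tau)$ and $5L\delta^4/(24\tau)$. The intermediate bounds $L_3,\dots,L_{k-1}$ do not enter the leading term. When $\sigma=0$, restricting the queries to data points does not change $\cE$, because $x$ and $y$ may be added to $X$.

For $k=2$ and exact data, the optimal constant also appears in a nonasymptotic bound.

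\begin{proposition}\label{prop:finite}
For all $d$, $D$ and $\delta<\tau$, we have $\cE(\delta,0)\le\delta^2/(2\tau^2-\delta^2)$.
\end{proposition}

In dimension $d\ge2$, a geodesic can stay at distance $\delta$ from the data for a length much greater than $\delta$. On a curve it has to pass through the data, and the constant is smaller.

\begin{theorem}\label{thm:curve}
Let $d=1$. As $\delta\to0$, uniformly in $D$,
$$\cE(\delta,0)\sim\frac{\delta^2}{12\tau^2}\quad(k=2),\qquad\qquad\cE(\delta,0)\sim a_{k+1}\frac{L\delta^k}{\tau}\quad(k\ge3).$$
\end{theorem}

\subsection{Random Samples}

Now let $x_1,\dots,x_n$ be independent, from a common distribution on some $M\in\cM$ with density at least $\rho>0$. Let $\cE_n$ be the minimax value of the expectation of $\err(\hat d,M)$. This is the problem of \citet{abl}, with smoothness expressed through $\II$ rather than through charts.

Let $\cF$ be the set of $C^{k-1,1}$ maps $f$ from $\RR^d$ to a Euclidean space with $\|\partial^kf\|\le1$ and $\vol\{f\ne0\}\le1$. Define
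$$b=\sup\ \avg_{[p,q]}f\quad(k\ge3),\qquad\qquad b=\sup\ \avg_{[p,q]}\langle f,\partial_v^2g\rangle\quad(k=2).$$
Both suprema run over $f\in\cF$ and distinct zeros $p,q$ of $f$. The average is over the segment $[p,q]$, and $v$ is its unit direction. For $k\ge3$, $f$ is real valued. For $k=2$, $f$ takes values in $\RR^{D-d}$, and the supremum also runs over maps $g$ with $\|\partial^2(g\pm f)\|\le1$.

\begin{theorem}\label{thm:random}
Suppose that the $d$-sphere of radius $\tau$ has volume less than $1/\rho$. Then, for all $k\ge2$ and $D>d\ge1$,
$$\cE_n=\{b+o(1)\}\,\frac L\tau\left(\frac{\log n}{\rho n}\right)^{k/d}\qquad(n\to\infty).$$
Moreover $0<b\le a_k\omega_d^{-k/d}$, where $\omega_d$ is the volume of the unit ball in $\RR^d$.
\end{theorem}

\section{Discussion}

For $d\ge2$, the optimal relative error from a net is the product of two quantities. One is the curvature $1/\tau$. The other is the height $a_kL\lambda^k$ of the tallest ripple that the data can hide. For $k\ge3$ the hardest manifolds are rippled spheres, so even manifolds very close to a sphere allow no smaller error.

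The results have limits. We treat manifolds without boundary, the query points are exact, and the model parameters are known. The graph $\cG$ is far larger than the graph of \citet{lidunson}, with size exponential in $D$. It shows that the constant is attainable, and we do not propose it as a practical method. We have not found the constant for curves with measurement error, or a closed form for $b$.

\section{Appendix}

Implied constants may depend on $k,\tau,L_3,\dots,L_k$ and on auxiliary parameters that are fixed before the resolution tends to zero. They do not depend on $d$ or $D$, except in the proofs of Proposition \ref{prop:poly} and Theorem \ref{thm:random}. By \eqref{eq:lambda}, $\sigma=O(\lambda^k)$.

\subsection{A sampling inequality}

We say that $Z\subset B_R$ \emph{$\theta$-covers} $B_R$ if every point of $B_{R-\theta}$ is within $\theta$ of $Z$. This property passes to any ball contained in $B_R$. In this subsection $f$ is a $C^{k-1,1}$ map between Euclidean spaces of arbitrary dimensions.

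\begin{lemma}\label{lem:crude}
Let $R\ge4k^2$. Suppose $\|\partial^kf\|\le K$ on $B_R$ and $|f|\le K$ on a set that $1$-covers $B_R$. Then $\|\partial^jf\|\le C_kKR^{k-j}$ on $B_R$ for $0\le j\le k$.
\end{lemma}

\begin{proof}
Let $q$ be the Taylor polynomial of degree $k-1$ at $0$, so that $\|\partial^j(f-q)\|\le KR^{k-j}$. Put $A=\sup_{B_R}|q|$. The Markov inequality of \citet{kellogg}, applied to $\langle q,\nu\rangle$ for unit vectors $\nu$, gives $\|\partial q\|\le k^2A/R$ on $B_R$. Every point of $B_R$ is within $2$ of a point where $|q|\le2KR^k$. Thus $A\le2KR^k+2k^2A/R$, and $A\le4KR^k$. Repeated use of the Markov inequality bounds the derivatives.
\end{proof}

We use Kolmogorov's comparison theorem \citep[see][]{korneichuk}. Let $\psi(s)=\mu^k\phi(s/\mu)$, and let $g:\RR\to\RR$ satisfy $|g|\le a_k\mu^k$ and $|g^{(k)}|\le1$. The theorem states that $|g'(s)|\le|\psi'(t)|$ whenever $g(s)=\psi(t)$. Consequently, with $\psi^{-1}$ the inverse of $\psi$ on $[0,2\mu]$,
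\begin{equation}\label{eq:kolm}
\psi^{-1}\circ g\ \text{ is $1$-Lipschitz}.
\end{equation}

\begin{lemma}\label{lem:sharp}
For each $\epsilon>0$, the following holds for all large $R$ and small $\eta$, with thresholds depending only on $k$ and $\epsilon$. Let $0<\theta\le1$. Suppose $\|\partial^kf\|\le1+\eta$ on $B_R$, and $|f|\le\phi(\theta)+\eta$ on a set that $\theta$-covers $B_R$. Then
\begin{enumerate}
\item[(a)] $|f(0)|\le a_k+\epsilon$;
\item[(b)] if $f(u)=0$ for some $|u|\le1$, then $|f(0)|\le\phi(1-|u|)+\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose (a) fails for maps $f_i$, in any dimensions, with $R_i\to\infty$, $\eta_i\to0$ and $\theta_i\to\theta\in[0,1]$. Let $u_i$ maximize $|f_i(u)|e^{-|u|/\sqrt{R_i}}$ on $B_{R_i}$, and put $A_i=|f_i(u_i)|$. The maximum exceeds $a_k+\epsilon$, so $A_i>a_k+\epsilon$, and Lemma \ref{lem:crude} gives $|u_i|=O(\sqrt{R_i}\log R_i)$.

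Choose a unit vector $v_i$ and $s_i\in[0,\theta_i]$ with $|f_i(u_i+s_iv_i)|\le\phi(\theta_i)+\eta_i$. Define
$$g_i(s)=\frac{a_k+\epsilon}{A_i^2}\,\langle f_i(u_i+sv_i),f_i(u_i)\rangle,\qquad|s|\le R_i/2 .$$
Then $g_i(0)=a_k+\epsilon$, $|g_i(s)|\le(a_k+\epsilon)e^{|s|/\sqrt{R_i}}$ and $|g_i^{(k)}|\le1+\eta_i$. A subsequence converges locally uniformly to a function $g$ on $\RR$ with $|g^{(k)}|\le1$ and $\sup|g|=g(0)=a_k\mu^k$, where $\mu>1$. Also $|g(s_*)|\le\phi(\theta)$ for some $s_*\in[0,\theta]$. But \eqref{eq:kolm} gives $g(s_*)\ge\mu^k\phi(\theta/\mu)>\phi(\theta)$, a contradiction.

Suppose now that (b) fails along such a sequence. Part (a), applied to balls of radius $R_i/2$, gives $|f_i|\le a_k+o(1)$ on $B_{R_i/2}$. Restrict $\langle f_i,f_i(0)/|f_i(0)|\rangle$ to the line through $0$ and the given zero, and pass to a limit $g$. Then $|g|\le a_k$ and $|g^{(k)}|\le1$. For some $s_*\in[0,1]$ we have $g(s_*)=0$ and $g(0)\ge\phi(1-s_*)+\epsilon$. This contradicts \eqref{eq:kolm} with $\mu=1$.
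\end{proof}

\subsection{Local estimation error}

We use three standard facts about a closed submanifold $M$. The second and third assume reach at least $\tau$.
\begin{enumerate}
\item[(F1)] The reach is at least $\tau$ if and only if $\dist(q-p,T_pM)\le|q-p|^2/(2\tau)$ for all $p,q\in M$ \citep[Theorem 4.18]{federer}. In that case $\|\II\|\le1/\tau$.
\item[(F2)] For $t<\tau$, the nearest point projection onto $M$ is $(1-t/\tau)^{-1}$-Lipschitz on $M^t$ \citep[Theorem 4.8]{federer}. So a curve $c$ in $M^t$ joining $x,y\in M$ satisfies
$$d_M(x,y)\le\int\{1-\dist(c,M)/\tau\}^{-1}|\dot c|.$$
\item[(F3)] If $p,q\in M$ and $|p-q|<2\tau$, then $d_M(p,q)\le2\tau\arcsin\{|p-q|/(2\tau)\}$ \citep[Theorem 1]{blw}.
\end{enumerate}

Let $\Phi$ be a local parametrization whose differential has singular values in $[1/2,2]$. Its normal projection and Christoffel map are
$$N=I-\partial\Phi(\partial\Phi^*\partial\Phi)^{-1}\partial\Phi^*,\qquad\Gamma=(\partial\Phi^*\partial\Phi)^{-1}\partial\Phi^*\partial^2\Phi .$$
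Let $A_j(\Phi)$ be the pullback of $\nabla^{j-2}\II$. Then $A_2=N\partial^2\Phi$ and
$$A_{j+1}(v,v_1,\dots,v_j)=N\partial_vA_j(v_1,\dots,v_j)-\sum_iA_j\{v_1,\dots,\Gamma(v,v_i),\dots,v_j\}.$$
By induction,
\begin{equation}\label{eq:A}
A_j(\Phi)=N\partial^j\Phi+Q_j(\partial\Phi,\dots,\partial^{j-1}\Phi).
\end{equation}
Here $Q_j$ is a fixed finite sum of compositions of its arguments, their adjoints and $(\partial\Phi^*\partial\Phi)^{-1}$. No traces occur. Hence $Q_j$ is bounded and Lipschitz on bounded sets in operator norm, with constants independent of the dimensions.

\begin{lemma}\label{lem:chart}
There is $\Lambda=\Lambda(k,\tau,L_3,\dots,L_k)$ with the following property. Let $p\in M\in\cM$, and let $T$ be a $d$-dimensional subspace with $\|P_T-P_{T_pM}\|\le1/4$. Then there is $F:T\cap B_{\tau/5}\to T^\perp$ with
$$F(0)=0,\qquad\|\partial F\|\le1/\sqrt3,\qquad\|\partial^jF\|\le\Lambda\quad(1\le j\le k),$$
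whose graph $\{p+u+F(u)\}$ lies in $M$ and contains all points of $M$ within $\tau/10$ of $p$.
\end{lemma}

\begin{proof}
Since $\|\II\|\le1/\tau$, the map $q\mapsto P_{T_qM}$ is $(1/\tau)$-Lipschitz for $d_M$. On the geodesic ball of radius $\tau/4$ about $p$, tangent vectors therefore satisfy $|P_Tv|\ge(\sqrt3/2)|v|$. So $q\mapsto P_T(q-p)$ is a local diffeomorphism there.

Rays of length $\tau/5$ from the origin lift to curves of length at most $2\tau/(5\sqrt3)<\tau/4$. These lifts define $F$, and $\|\partial F\|\le1/\sqrt3$. If $|q-p|\le\tau/10$, then by (F3) a shortest path from $p$ to $q$ projects into the interior of $B_{\tau/5}$. By uniqueness of lifts it stays on the graph.

Finally, $|Nw|\ge(\sqrt3/2)|w|$ for $w\in T^\perp$. So \eqref{eq:A} bounds $\partial^jF$ by induction on $j$.
\end{proof}

\begin{lemma}\label{lem:two}
Fix $K$ and $R\ge4k^2$. Let $F,G:T\cap B_{R\lambda}\to T^\perp$ have derivatives of orders $1,\dots,k$ bounded by $K$, with $\|\partial G(0)\|\le K\lambda$. Suppose $|F-G|\le K\lambda^k$ on a set that $\lambda$-covers $B_{R\lambda}$. Suppose also that $\|\nabla^{k-2}\II\|$ is at most $L'$ on the graph of $F$ and at most $L''$ on the graph of $G$. Then on $B_{R\lambda}$,
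$$\partial^j(F-G)=O(\lambda^{k-j})\quad(0\le j\le k),\qquad\|\partial^k(F-G)\|\le L'+L''+O(\lambda).$$
\end{lemma}

\begin{proof}
The first claim is Lemma \ref{lem:crude} after rescaling. It implies that $\partial F$ and $\partial G$ are both $O(\lambda)$, and that the terms $Q_k$ of the two graphs differ by $O(\lambda)$. For either graph, $Nw=w+O(\lambda)|w|$ on $T^\perp$, and the differential of the parametrization is an isometry up to $O(\lambda)$. Subtracting the two identities \eqref{eq:A} proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
\emph{First inclusion.} Let $|z-p|\le\zeta$ with $p\in M$. Then $\dist(z,X)\le\zeta+\delta+\sigma\le2\lambda$. Take $T=T_pM$, and let $G$ be the restriction of the map $F$ of Lemma \ref{lem:chart}. Conditions 1 and 2 of Definition \ref{def:adm} hold.

If $|x_i-z|\le2R\lambda$, then $p_i$ is on the graph, so $x_i-z=u+F(u)+e$ with $|e|\le\sigma+\zeta$. Since $\partial F=O(\lambda)$ near $u$, the residual in condition 3 is at most
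\begin{equation}\label{eq:slack}
\{1+O(\lambda)\}(\sigma+\zeta)\le\sigma+\eta L\lambda^k/2 .
\end{equation}
Thus $z\in U$.

\emph{Second inclusion.} Let $z$ be admissible, with subspace $T$ and map $G$. Choose $p\in M$ with $|p-z|\le3\lambda$. For a unit vector $v\in T_pM$, the point $p+R\lambda v$ is within $O(\lambda^2)$ of $M$, hence within $2\lambda$ of some $x_i$. Then $|x_i-z|\le(R+5)\lambda$, so conditions 1 and 3 give $\dist(x_i-z,T)=O(\lambda^2)$. Therefore $R\lambda\dist(v,T)\le6\lambda$. The two subspaces have equal dimension, so
$$\|P_T-P_{T_pM}\|\le6/R\le1/4 .$$

By Lemma \ref{lem:chart}, $M$ is near $p$ a graph $\{z+u+F(u)\}$ over $T$, with $|F(0)|\le5\lambda$. Let $|u|\le R\lambda-\delta$. Some net point $p_i=z+u_i+F(u_i)$ is within $\delta$ of $z+u+F(u)$. Then $|u_i-u|\le\delta$ and
$$|x_i-z|\le(2R/\sqrt3+7)\lambda\le2R\lambda .$$
Condition 3 and $\partial G=O(\lambda)$ now give
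$$|F(u_i)-G(u_i)|\le2\sigma+\eta L\lambda^k+O(\lambda\sigma).$$

Put $f(u)=(F-G)(\lambda u)/(2L\lambda^k)$ and $\theta=\delta/\lambda$. By \eqref{eq:lambda}, $|f|\le\phi(\theta)+\eta/2+O(\lambda)$ on a set that $\theta$-covers $B_R$. By Lemma \ref{lem:two}, $\|\partial^kf\|\le1+\eta/2+O(\lambda)$. For small $\lambda$, Lemma \ref{lem:sharp}(a) yields
$$\dist(z,M)\le|F(0)|=2L\lambda^k|f(0)|\le t.\qedhere$$
\end{proof}

\subsection{Global estimation error}

\subsubsection{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $\ell=d_M(x,y)$. By Theorem \ref{thm:local}, every edge of $\cG$ lies in $M^{t+\zeta}$. So (F2) gives
$$d_\cG(x,y)\ge\{1-(t+\zeta)/\tau\}\ell .$$

If $\ell\le\zeta$, the edge $xy$ shows that $d_\cG(x,y)\le\ell$. Otherwise, cut a shortest path into $\lceil\ell/\zeta\rceil\le2\ell/\zeta$ equal arcs, and move each interior division point to a nearest lattice point. These lattice points lie in $M^\zeta\subset U$. Consecutive points are at most $\zeta+2\zeta^2\le2\zeta$ apart. Hence $d_\cG(x,y)\le(1+4\zeta)\ell$.

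The factor in \eqref{eq:est} is $1+t/(2\tau)$, so the relative error is at most $t/(2\tau)+O(\lambda^{k+1})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:poly}]
Restricting $G$ shrinks $U$, so only the inclusion $M^\zeta\subset U$ needs a new argument. Write the chart used there as $F(u)=q(u)+\lambda^kf(u/\lambda)$, where $q$ is its Taylor polynomial of degree $k-1$ at $0$. Let $Q_*$ be the value of $Q_k$ at $0$. By \eqref{eq:A}, on $B_{3R}$,
$$\|\partial^kf\|\le\Lambda,\qquad\|\partial^kf+Q_*\|\le L+O(\lambda).$$
Both constraints are convex, so mollifying $f$ at a small fixed scale $\alpha$ preserves them on $B_{2R}$. Mollification changes $f$ by $O(\alpha)$ in $C^{k-1}$.

The mollified maps form a relatively compact subset of $C^k(B_{2R})$, uniformly over $M$, $p$ and $\lambda$. They can therefore be approximated within $\alpha$ in $C^k$ by polynomials of one fixed degree. Subtract from such a polynomial its affine part at $0$, which is $O(\alpha)$, and call the result $\tilde f$.

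Let $G(u)=q(u)+\lambda^k\tilde f(u/\lambda)$. Then $|G-F|=O(\alpha\lambda^k)$, and by \eqref{eq:A} the graph of $G$ has $\|\nabla^{k-2}\II\|\le L+O(\alpha+\lambda)$. For small $\alpha$ and $\lambda$, all three conditions of Definition \ref{def:adm} hold, the third by \eqref{eq:slack}.

Admissibility is now a first order sentence over the reals, with a fixed number of variables and $O(n)$ polynomial inequalities of bounded degree. Such a sentence can be decided in polynomially many operations \citep{renegar}. There are $O(n\lambda^{-(2k+1)D})$ lattice points to test. Also $1/\lambda\le1/\delta=O(n)$, since $M$ is connected and has diameter at least $\tau/5$. Dijkstra's algorithm completes the computation.
\end{proof}

The remaining proofs for nets use an elementary principle. Suppose that any two members of $\cM$ with a common $(\delta,\sigma)$-sample satisfy $d_{M'}\le(1+\beta)d_M$ on $M\cap M'$. Multiply the infimum of the distances compatible with the data by $2(1+\beta)/(2+\beta)$. This estimator shows that $\cE\le\beta/(2+\beta)$. Conversely, a single such pair with $d_{M'}(x,y)\ge(1+\beta)d_M(x,y)>0$ forces $\cE\ge\beta/(2+\beta)$.

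\begin{proof}[Proof of Proposition \ref{prop:finite}]
Rescale so that $\tau=1$, and let $M,M'$ share the $\delta$-net $X$. Let $z\in M$ maximize $\dist(\cdot,M')$, with maximum $s\le\delta<1$. Suppose $s>0$, and write $z=z'+s\nu$ with $z'$ the nearest point of $M'$. The unit vector $\nu$ is normal to $M'$ at $z'$. It is the gradient of $\dist(\cdot,M')$ at $z$, so by maximality it is also normal to $M$ at $z$.

Take $p\in X$ with $|p-z|\le\delta$. Applying (F1) to each manifold gives $\langle z-p,\nu\rangle\le\delta^2/2$ and $|p-z'-\nu|\ge1$. Hence
$$1\le|p-z-(1-s)\nu|^2\le\delta^2+(1-s)\delta^2+(1-s)^2 .$$
This says $s(2-s)\le\delta^2(2-s)$, so $s\le\delta^2$. By (F2), the principle applies with $1+\beta=(1-\delta^2)^{-1}$.
\end{proof}

\subsubsection{Proof of the lower bound}

\begin{lemma}\label{lem:reach}
Let $S$ be a closed submanifold with reach at least $r>\tau$, and let $\kappa<1/\tau$. Suppose that $\Psi:S\to\RR^D$ is a $C^{1,1}$ immersion with $\|\II\|\le\kappa$. If $\Psi$ is close enough in $C^1$ to the inclusion, in terms of $r,\tau,\kappa$ only, then $\Psi(S)$ has reach at least $\tau$.
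\end{lemma}

\begin{proof}
By (F3), $\Psi-\mathrm{id}$ has a small Lipschitz constant for the Euclidean distance, so $\Psi$ is an embedding. Fix a small $c>0$. Two points $p,q\in\Psi(S)$ with $|p-q|\le c$ are joined in $\Psi(S)$ by a path of length at most $2c$. The lifting argument in Lemma \ref{lem:chart} uses only the curvature bound. It places $q$ on a graph over the ball of radius $2c$ in the tangent space at $p$, with slope $O(c)$. This graph has Hessian norm at most $\{1+O(c)\}\kappa\le1/\tau$, so Taylor's formula gives the inequality in (F1).

For $|p-q|>c$, that inequality follows from the one for $S$, because $r>\tau$ and $\Psi$ is $C^1$-close to the inclusion.
\end{proof}

Fix $r>\tau$. For $k\ge3$, let $S\subset\RR^{d+1}\subset\RR^D$ be the sphere of radius $r$. For $k=2$, let $S$ be the boundary of the $r$-neighborhood of a unit segment in $\RR^{d+1}$, and work near the middle of its cylindrical part. In both cases the reach is $r$. Let $\nu$ be the outer normal, and put
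$$S_w=\{p+w(p)\nu(p):p\in S\}.$$
We use functions $w$ that are supported in disjoint geodesic balls of radius $o(1)$, and that satisfy $\partial^jw=O(\lambda^{k-j})$ for $0\le j\le k$ in the normal coordinates $\Phi_0$ of each ball. By \eqref{eq:A},
\begin{equation}\label{eq:pert}
A_j(\Phi_0+w\nu)=A_j(\Phi_0)+(\partial^jw)\nu+O(\lambda),\qquad2\le j\le k.
\end{equation}
On the sphere, $A_j(\Phi_0)=0$ for $j\ge3$. So for $k\ge3$, Lemma \ref{lem:reach} shows that $S_w\in\cM$ for small $\lambda$, provided that $\|\partial^kw\|$ is bounded by a constant less than $L$.

\begin{lemma}\label{lem:length}
Let $\gamma$ be an arc of length $\ell=o(1)$ of a great circle of the sphere, or of a spherical cross-section of the cylinder. Suppose that $w$ vanishes at its ends $x,y$, and that the arc length derivative of $w$ along $\gamma$ is $o(\lambda^{k/2})$. Then
$$d_{S_w}(x,y)=\ell\Big\{1+\frac1r\avg_\gamma w+o(\lambda^k)\Big\}.$$
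The condition on the derivative is automatic for $k\ge3$.
\end{lemma}

\begin{proof}
Parametrize curves by $[0,1]$, with $\gamma$ at constant speed, and let $W=\partial\nu$. The squared distance is the minimum of
$$E_w(c)=\int_0^1|\dot c+w(c)W\dot c|^2+\langle\nabla w(c),\dot c\rangle^2$$
over curves $c$ in $S$ from $x$ to $y$. Since $W\dot\gamma=\dot\gamma/r$, we have $E_w(\gamma)=\ell^2\{1+(2/r)\avg_\gamma w+o(\lambda^k)\}$. This is the upper bound.

For a minimizer $c$,
\begin{equation}\label{eq:energy}
E_w(c)\ge E_0(c)+2\int_0^1w(c)\langle W\dot c,\dot c\rangle ,
\end{equation}
and so $E_0(c)\le\ell^2\{1+O(\lambda^k)\}$. Put $e=c-\gamma$. The vector $\ddot\gamma$ is normal to $S$ and has norm $\ell^2/r$. By (F1) and $\|e\|_\infty\le\|\dot e\|_2$,
$$E_0(c)-\ell^2=\|\dot e\|_2^2-2\int_0^1\langle\ddot\gamma,e\rangle\ge(1-\ell^2/r^2)\|\dot e\|_2^2 .$$
Thus $E_0(c)\ge\ell^2$ and $\|\dot e\|_2=O(\ell\lambda^{k/2})$, which is both $o(\lambda)$ and $o(\ell)$. In particular $w(c)=w(\gamma)+o(\lambda^k)$. Replacing $c$ by $\gamma$ in the integral in \eqref{eq:energy} therefore changes it by $o(\ell^2\lambda^k)$. This gives the lower bound.
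\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Fix $\alpha\in(0,1)$. Choose a smooth radial cutoff $\chi$, with a profile independent of $d$, such that $0\le\chi\le1$, $\chi=1$ on $B_\alpha$ and $\chi=0$ outside $B_1$. Take normal coordinates $u$ at a point of $S$, with $u_d$ along the axis of the cylinder when $k=2$. Define
\begin{equation}\label{eq:w}
w(u)=\alpha L(\alpha\lambda)^k\,\phi\Big(\frac{u_d}{\alpha\lambda}\Big)\,\chi\Big(\frac u{\sqrt\lambda}\Big).
\end{equation}
Then $\partial^jw=O(\lambda^{k-j})$ and $\partial^kw=\pm\alpha L\chi\,du_d^{\otimes k}+O(\sqrt\lambda)$.

For $k\ge3$ this shows that $S_w$ and $S_{-w}$ belong to $\cM$. For $k=2$, the second fundamental form of the cylinder vanishes in the direction $u_d$. So \eqref{eq:pert} gives $\|\II\|\le\max(1/r,\alpha/\tau)+o(1)$, and Lemma \ref{lem:reach} gives the same conclusion.

If $u_d/(\alpha\lambda)$ is at distance at least $\delta/\lambda$ from the even integers, then $|w(u)|\le\sigma$ by \eqref{eq:lambda}. Hence $\{|w|\le\sigma\}$ is an $\alpha\delta$-net of $S$. It contains a finite $\sqrt\alpha\,\delta$-net $X$. The maps $p\mapsto p\pm w(p)\nu(p)$ stretch lengths by at most $1+o(1)$, so $X$ is a $(\delta,\sigma)$-sample of both manifolds.

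Let $\gamma$ be the arc $\{se_1:|s|\le\sqrt\lambda\}$. Its ends $x,y$ lie on both manifolds. Since $d\ge2$, we have $u_d=0$ on $\gamma$. Therefore $\avg_\gamma w\ge\alpha^{k+2}a_kL\lambda^k$, and the derivative of $w$ along $\gamma$ is $O(\lambda^{k-1/2})$. Lemma \ref{lem:length} yields
$$\frac{d_{S_w}(x,y)}{d_{S_{-w}}(x,y)}\ge1+\frac{2\alpha^{k+2}a_kL\lambda^k}{r}+o(\lambda^k).$$
Apply the principle above, with $\alpha$ close to $1$ and $r$ close to $\tau$. The derivatives of $\chi$, $\Phi_0$ and $\nu$ have operator norms bounded independently of $d$, so all the estimates are uniform in the dimensions.
\end{proof}

\subsubsection{Proof for curves}

The next lemma holds for every $d$ and is also used for random samples.

\begin{lemma}\label{lem:comp}
Fix $R\ge4k^2$ and let $\delta$ be small. Suppose that $M,M_1,M_2\in\cM$ all contain a $\delta$-net $X$ of $M$. For each $p\in M$, the part of $M_i$ within $\tau/20$ of $p$ lies on a graph $\{p+u+F_i(u)\}\subset M_i$ over $T_pM\cap B_{\tau/10}$, with the derivative bounds of Lemma \ref{lem:chart}. On $B_{R\delta}$,
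$$F_i=O(\delta^2),\quad\partial F_i=O(\delta),\quad\partial^j(F_1-F_2)=O(\delta^{k-j}),\quad\|\partial^k(F_1-F_2)\|\le2L+O(\delta).$$
The Hausdorff distances between the three manifolds are $O(\delta^k)$.
\end{lemma}

\begin{proof}
Take $p'\in X$ within $\delta$ of $p$. For a unit vector $v\in T_pM$, the point $p+\sqrt\delta\,v$ is within $O(\delta)$ of $X\subset M_i$. By (F1), $\dist(v,T_{p'}M_i)=O(\sqrt\delta)$. So Lemma \ref{lem:chart}, applied at $p'$ with $T=T_pM$, provides $F_i$.

Let $F_0$ be the chart of $M$ at $p$. The three maps agree on a set that $\delta$-covers $B_{R\delta}$. Apply Lemma \ref{lem:two} first to $(F_i,F_0)$ and then to $(F_1,F_2)$. This gives the displayed bounds and $M\subset M_i^{C\delta^k}$.

It also shows that a point of $M_i$ within $\delta$ of $M$ is within $C\delta^k$ of $M$. Since $M_i$ is connected and meets $M$, we get $M_i\subset M^{C\delta^k}$.
\end{proof}

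\begin{proof}[Proof of Theorem \ref{thm:curve}]
\emph{Upper bounds.} Let $M_1,M_2$ share a $\delta$-net $X$, and let $x,y\in M_1\cap M_2$. The points of $X$ cut a shortest path from $x$ to $y$ in $M_1$ into arcs of length at most $2\delta$, with ends in $M_1\cap M_2$.

For $k=2$, apply (F3) in $M_2$ to the ends of each arc. This gives $d_{M_2}\le\{1+\delta^2/(6\tau^2)+O(\delta^4)\}d_{M_1}$.

For $k\ge3$, let $p$ be a point of an arc, at distance $s\le\delta$ along it from the nearer end. Use Lemma \ref{lem:comp} with $M=M_1$, and apply Lemma \ref{lem:sharp}(b) to $(F_1-F_2)(\delta u)/(2L\delta^k)$ with $\theta=1$. We obtain
$$\dist(p,M_2)\le2L\delta^k\{\phi(1-s/\delta)+o(1)\}.$$
The function $\phi(1-s)$ increases on $[0,1]$ and has integral $a_{k+1}$. So the average of $\dist(\cdot,M_2)$ over each arc is at most $2L\delta^k\{a_{k+1}+o(1)\}$. By (F2),
$$d_{M_2}\le\big[1+2\{a_{k+1}+o(1)\}L\delta^k/\tau\big]\,d_{M_1}.$$
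In both cases the principle gives the upper bound.

\emph{Lower bounds.} Take $w$ and $X$ from the proof of Theorem \ref{thm:main}(ii), with $d=1$ and $\lambda=\delta$. Let $x,y$ be the points $u=\pm\alpha\delta$.

For $k\ge3$, the average of $w$ between them is $\alpha^{k+1}a_{k+1}L\delta^k$. Compare $S_w$ with $S_{-w}$ by Lemma \ref{lem:length}.

For $k=2$, the curve $S$ is straight between $x$ and $y$, and $w'(u)=-\alpha u/\tau$ there. Hence
$$d_{S_w}(x,y)/d_S(x,y)=1+\alpha^4\delta^2/(6\tau^2)+O(\delta^4).$$
In both cases, apply the principle and let $\alpha\uparrow1$ and $r\downarrow\tau$.
\end{proof}

\subsection{Error for random samples}

Put $h=\{\log n/(\rho n)\}^{1/d}$. We begin with three observations.

First, every closed ball of volume $1$ contains a zero of any $f\in\cF$. By Lemmas \ref{lem:crude} and \ref{lem:sharp}, the derivatives of $f$ up to order $k$ are bounded uniformly over $\cF$, and $|f|\le a_k\omega_d^{-k/d}$. Hence $b\le a_k\omega_d^{-k/d}$. A small bump, with $g=-f$ when $k=2$, shows that $b>0$.

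Second,
\begin{equation}\label{eq:long}
\sup_{f\in\cF}\ \sup_{|p-q|\ge K}\ \avg_{[p,q]}|f|\longrightarrow0\qquad(K\to\infty).
\end{equation}
Indeed, if the average is at least $\epsilon$, then $|f|\ge\epsilon/2$ on a part of the segment of length at least $c\epsilon K$. By the Lipschitz bound, $f\ne0$ on transverse discs of radius $c\epsilon$ about these points. So $c'\epsilon^dK\le1$.

Third, let $F$ have bounded Hessian and slope $O(h)$ at distances $O(h)$ from the origin. Consider two points of its graph lying over $p,q=O(h)$, and write $q-p=\ell v$ with $|v|=1$. Their distance in the graph is
\begin{equation}\label{eq:flat}
\ell\Big\{1+\frac12\avg_{[p,q]}|\partial_vF|^2+O(h^3)\Big\}.
\end{equation}
To see this, minimize $\int_0^1|\dot u|^2+|\partial F(u)\dot u|^2$. The segment gives the upper bound. A minimizer then has $\|\dot u-\ell v\|_2^2=\|\dot u\|_2^2-\ell^2=O(\ell^2h^2)$. Its second term therefore differs from that of the segment by $O(\ell^2h^3)$, while its first term is at least $\ell^2$.

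\begin{proof}[Proof of Theorem \ref{thm:random}, upper bound]
\emph{The estimator.} Call $M'\in\cM$ a candidate if it contains $X$ and has volume at most $1/\rho$. The true manifold is a candidate. Let $d_-$ and $d_+$ be the infimum and supremum of $d_{M'}(x,y)$ over candidates containing $x$ and $y$. These are Borel functions of $(X,x,y)$: the manifolds concerned that meet a given compact set form a compact family by Lemma \ref{lem:chart}, and distances vary continuously by (F2). Set $\hat d=(d_-+d_+)/2$, so that
$$\err(\hat d,M)\le\tfrac12\sup_{x\ne y}(d_+/d_--1).$$

By Lemma \ref{lem:chart}, geodesic balls of radius $s\le\tau/5$ have volume at least $cs^d$. So candidates have bounded intrinsic diameter, and by (F3) the error is always $O(1)$. Also, $M$ has a deterministic $h$-net $Y$ with $O(h^{-d})$ points.

For large $C$, a union bound over $Y$ shows that $X$ is a $Ch$-net with probability $1-o(h^k)$. On this event the error is $O(h^k)$, by Lemma \ref{lem:comp} and (F2). It therefore suffices to show that, on a subevent whose probability tends to $1$ uniformly over the model, all candidates satisfy
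\begin{equation}\label{eq:goal}
d_{M_2}\le\big[1+2\{b+o(1)\}Lh^k/\tau\big]\,d_{M_1}\quad\text{on }M_1\cap M_2 .
\end{equation}

\emph{The event.} For $o\in Y$ and an integer $m$, consider the cubes of a grid of side $h/m$ in $T_oM$ that lie in $B_{mh}$. Call a cube empty if the part of the chart of $M$ above it contains no data point. The probability that, for some $o$, the empty cubes have total volume above $(1+1/m)h^d$ is at most
$$C_mh^{-d}\exp\{-n\rho(1+1/m)h^d\}=C_mh^{-d}n^{-1-1/m}\longrightarrow0 .$$
Choose $m_n\to\infty$ so slowly that, with probability tending to $1$, this happens for no $m\le m_n$. We work on that event.

\emph{Rescaled limits.} Take any sequence, with $n\to\infty$, of true manifolds, samples in the event, candidates $M_1,M_2$ and centers $o\in Y$. Let $F_1,F_2$ be the charts of Lemma \ref{lem:comp} at $o$, and identify the tangent and normal spaces with $\RR^d$ and $\RR^{D-d}$. A subsequence of
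$$f_n(u)=\frac{(F_1-F_2)(hu)}{2Lh^k}$$
converges locally in $C^1$ to a map $f$ with $\|\partial^kf\|\le1$.

We claim that $f\in\cF$. Otherwise $\{f\ne0\}$ is an open set of volume above $1$. For some $m$, it then contains closed grid cubes of side $1/m$ in $B_m$ with total volume above $1+1/m$. For large $n$, $f_n$ has no zero on these cubes, so the corresponding cubes in $T_oM$ are empty. This contradicts the event.

Suppose now that \eqref{eq:goal} fails along a sequence, with a fixed excess in place of $o(1)$. Let $\gamma$ be a shortest path in $M_1$ between an offending pair $x,y$, and let $\ell$ be its length. After passing to a subsequence there are two cases.

\emph{Long paths: $\ell/h\to\infty$.} By (F2), the average of $\dist(\cdot,M_2)$ over $\gamma$ is at least $ch^k$ for some fixed $c>0$. For each fixed $K$, some subarc of length between $Kh$ and $2Kh$ has average at least as large. Rescale about a point of $Y$ within $O(h)$ of this subarc. Geodesics have curvature at most $1/\tau$, so the subarc converges to a segment of length at least $K$. On that segment $\avg|f|\ge c/(2L)$. For large $K$ this contradicts \eqref{eq:long}.

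\emph{Short paths: $\ell=O(h)$.} Rescale about a point $o\in Y$ within $O(h)$ of $x$. Parametrize $\gamma$ by $[0,1]$ at constant speed, and put $u=P_{T_oM}(\gamma-o)$. Along a subsequence, $u/h$ converges to an affine parametrization of a segment $[p,q]$, and $f(p)=f(q)=0$. If $p=q$, the limiting averages below are read as $0$.

For $k\ge3$, let $H=F_1-F_2$. The curve $\gamma-H(u)$ joins $x$ to $y$ in $M_2$. Integrating by parts in its energy gives
$$d_{M_2}(x,y)^2\le\ell^2+2\int_0^1\langle\ddot\gamma,H(u)\rangle+O(\ell^2h^{2k-2}).$$
Since $\II$ is Lipschitz, $\ddot\gamma=\ell^2\{\kappa_n+O(h)\}$ for a constant vector with $|\kappa_n|\le1/\tau$. Let $\kappa$ be a subsequential limit of the normal components of $\kappa_n$. The real function $\langle\tau\kappa,f\rangle$ belongs to $\cF$ and vanishes at $p$ and $q$, so its average is at most $b$. As $2k-2>k$, we obtain \eqref{eq:goal}, a contradiction.

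For $k=2$, put $g_n(u)=\tau(F_1+F_2)(hu)/(2h^2)$. By \eqref{eq:A}, $\|\partial^2(g_n\pm f_n)\|\le1+o(1)$ on bounded sets, and a subsequence of $g_n$ converges locally in $C^1$ to some $g$. By \eqref{eq:flat},
$$\frac{d_{M_2}(x,y)}{d_{M_1}(x,y)}=1+\frac{2h^2}{\tau^2}J_n+O(h^3),\qquad J_n=-\avg\langle\partial_vf_n,\partial_vg_n\rangle=\avg\langle f_n,\partial_v^2g_n\rangle,$$
with averages over the segment from $u(0)/h$ to $u(1)/h$. If $p\ne q$, the first expression converges to $\avg_{[p,q]}\langle f,\partial_v^2g\rangle\le b$. If $p=q$, the second tends to $0$. Again \eqref{eq:goal} follows, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}, lower bound]
\emph{The manifolds.} Fix $0<b'<b$ and $\alpha\in(0,1)$. Choose $f,p,q$, and $g$ if $k=2$, with objective value at least $b'$. We may assume that $p=0$, and that $g(0)=0$ and $\partial g(0)=0$.

Let $\chi_K$ be a cutoff equal to $1$ on $B_K$ and to $0$ outside $B_{K^2}$, with $\|\partial^j\chi_K(u)\|\le C|u|^{-j}/\log K$ for $1\le j\le k$. Put $\tilde f=\alpha\chi_Kf$ and $\tilde g=\alpha\chi_Kg$. Fix $K>|q|$ so large that $\|\partial^k\tilde f\|\le\sqrt\alpha$ when $k\ge3$, and $\|\partial^2(\tilde g\pm\tilde f)\|\le\sqrt\alpha$ when $k=2$. For $k\ge3$ set $\tilde g=0$.

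For $k\ge3$, let $S$ be the sphere of radius $r>\tau$. For $k=2$, let $S$ now be the boundary of the $r$-neighborhood of a small flat $d$-disc in $\RR^{d+1}$. By hypothesis, $\vol(S)<1/\rho$ if $r$ is close to $\tau$ and the disc is small.

In a hemisphere, or in a flat face when $k=2$, place $N\asymp h^{-d}$ disjoint balls of radius $3K^2h$. For signs $\xi\in\{\pm1\}^N$, displace the $j$th ball normally by
$$L(\alpha h)^k(\tilde g+\xi_j\tilde f)\{u/(\alpha h)\},$$
where $u$ denotes normal coordinates. By \eqref{eq:pert} for $k\ge3$, \eqref{eq:A} for $k=2$, and Lemma \ref{lem:reach}, the resulting manifolds $M_\xi$ belong to $\cM$ for large $n$.

The two points over $\alpha hp$ and $\alpha hq$ in the $j$th ball do not depend on $\xi$. Shortest paths between them stay over that ball, so their distance depends only on $\xi_j$. By Lemma \ref{lem:length} with $\lambda=h$, or by \eqref{eq:flat} when $k=2$, the two possible distances have ratio at least $1+2\beta_n+o(h^k)$, where
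$$\beta_n=\alpha^{k+2}b'Lh^k/r .$$

\emph{The distributions.} Choose $\rho'$ with $\rho<\rho'<\min\{\rho\alpha^{-d},1/\vol(S)\}$. Let $P$ be a distribution on $S$ whose density equals $\rho'$ on the hemisphere or face and is at least $\rho'$ elsewhere. For large $n$, its image on $M_\xi$ has density at least $\rho$. Draw $\xi$ uniformly, draw $n$ points independently from $P$, and observe their images.

The sign $\xi_j$ affects the displacement only on a set $Z_j\subset S$ with
$$P(Z_j)\le\{1+o(1)\}\rho'(\alpha h)^d\le c\,\frac{\log n}n$$
for some fixed $c<1$. Let $V$ be the number of sets $Z_j$ that receive no point. Then $EV\ge Nn^{-c+o(1)}\to\infty$. The sets are disjoint, so these events are pairwise negatively correlated. By Chebyshev's inequality, $V\to\infty$ in probability.

Condition on the points drawn from $P$ and on the signs of the sets that are hit. The data, and hence the estimator, are then fixed, while the other $V$ signs remain independent and uniform. For each of them, at least one of the two values makes the relative error at the corresponding pair at least $\beta_n-o(h^k)$. So $\err(\hat d,M_\xi)\ge\beta_n-o(h^k)$ with conditional probability at least $1-2^{-V}$.

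It follows that $\liminf h^{-k}\cE_n\ge\alpha^{k+2}b'L/r$. Let $\alpha\uparrow1$, $b'\uparrow b$ and $r\downarrow\tau$.
\end{proof}

\end{document}
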